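\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}

\title{A sharp geometric condition for stabilizing the Schr\"odinger equation in the disk by periodic impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear ordinary differential equations, Qin, Wang and Yu showed that controllers acting in turn, by suitably timed periodic impulses, can stabilize exactly the systems that they can stabilize by acting continuously. We determine what replaces this principle for the free Dirichlet Schr\"odinger equation in the unit disk. For one controller with a continuous profile, some period is stabilizing if and only if all small periods are, and this happens if and only if the control region meets an explicit family of curves. The family consists of the circles $|z|=r$ with $1/\sqrt2\le r\le1$, together with billiard trajectories seen from certain rotating frames. We also give the necessary and sufficient condition for finitely many controllers with continuous profiles. The usual geometric control condition turns out to be neither sufficient nor necessary. For instance, impulses on the annulus $\rho<|z|<1$ stabilize the equation with any small period if $\rho<1/\sqrt2$, and with no period if $\rho>1/\sqrt2$.
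\end{abstract}

\section{Introduction}

\subsection{Control system and strategy}

Let $\D\subset\mathbb C$ be the open unit disk and let $H=-\Delta$ be the Dirichlet Laplacian on the complex space $L^2(\D)$. Fix an integer $\hbar\ge1$ and real functions $b_1,\dots,b_\hbar\in C(\overline\D)$, called \emph{profiles}. A \emph{schedule} is a sequence $\Lambda=\{t_j\}_{j\ge0}$ with
\[
0=t_0<t_1<t_2<\cdots,\qquad t_{j+\hbar}=t_j+t_\hbar .
\]
Let $\vartheta(j)\in\{1,\dots,\hbar\}$ be congruent to $j$ modulo $\hbar$. We study the system
\begin{equation}\label{sys}
\begin{cases}
x'(t)=-iHx(t),&t\in(0,\infty)\setminus\Lambda,\\
x(t_j^+)-x(t_j)=b_{\vartheta(j)}u_j,&j\ge1,
\end{cases}
\end{equation}
with controls $u_j\in L^2(\D)$, and we denote it by $(\{b_k\},\Lambda)$. This is the strategy of \cite{QWY}: there are $\hbar$ controllers, and each acts once per period. We write $\varepsilon\Lambda=\{\varepsilon t_j\}$.

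\subsection{Main problems}

We use the following notions, which also make sense for bounded measurable profiles.
\begin{itemize}
\item The system is \emph{$\hbar$-stabilizable} if there are bounded operators $F_1,\dots,F_\hbar$ on $L^2(\D)$ and $C,c>0$ such that the feedback $u_j=F_{\vartheta(j)}x(t_j)$ gives $\|x(t)\|\le Ce^{-ct}\|x(0)\|$ for all solutions.
\item The system is \emph{exactly controllable} if, for some $N$, every initial state can be steered to every final state at time $t_N^+$.
\end{itemize}

In finite dimensions, a stabilizing schedule exists exactly when the system with all controls acting continuously is stabilizable, and then every sufficiently fine schedule works \cite[Theorems 1.2 and 1.3]{QWY}. The first open issue in \cite{QWY} is to find infinite-dimensional counterparts of its results.

In the disk, the continuous-time problem is well understood. Lebeau \cite{Leb} proved that the geometric control condition of \cite{BLR} implies exact controllability of the Schr\"odinger equation. Anantharaman, L\'eautaud and Maci\`a \cite{ALM} proved that every relatively open subset of $\overline\D$ that meets $\partial\D$ suffices. We ask:
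\begin{itemize}
\item Do these results survive when the controls are impulses?
\item If not, which profiles admit a stabilizing schedule, and how should the schedule be chosen?
\end{itemize}

\subsection{Main results}

For $\alpha\in(0,\pi/2]$, let $\gamma_\alpha:\R\to\overline\D$ be the unit-speed billiard trajectory with successive vertices
\[
\gamma_\alpha(2n\sin\alpha)=e^{2in\alpha},\qquad n\in\Z.
\]
It meets the boundary at the angle $\alpha$. Put $\kappa_\pm=\cos\alpha\pm\sin\alpha$. For $\sigma\in\R$, we call
\begin{equation}\label{ray}
\Gamma^\pm_\alpha(\sigma):=\{e^{i\psi}\gamma_\alpha(s):\ \psi,s\in\R,\ \kappa_\pm\psi+s=\sigma\}
\end{equation}
a \emph{twisted ray}. If $\kappa_\pm\ne0$, it is the curve $s\mapsto e^{i(\sigma-s)/\kappa_\pm}\gamma_\alpha(s)$, that is, a billiard trajectory seen from a frame with angular velocity $1/\kappa_\pm$. The only other case is $\kappa_-=0$, $\alpha=\pi/4$, which gives the circles $|z|=r$ with $1/\sqrt2\le r\le1$. Our condition on $(\{b_k\},\Lambda)$ is the following.

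\medskip
\noindent\textbf{(T)} \emph{For each $\alpha\in(0,\pi/2]$ and each sign, there is $N\ge1$ such that}
\begin{equation}\label{T}
\inf_{\sigma,w\in\R}\ \sum_{j=1}^N\ \sup\big\{b_{\vartheta(j)}(z)^2:\ z\in\Gamma_\alpha^\pm(\sigma+wt_j)\big\}>0 .
\end{equation}

In words, a twisted ray whose label drifts at any constant speed must be caught by the controller on duty. The condition is unchanged when $\Lambda$ is replaced by $\varepsilon\Lambda$.

\begin{theorem}\label{thm1}
For continuous profiles $\{b_k\}$ and a schedule $\Lambda$, the following are equivalent.
\begin{enumerate}
\item[(i)] The system $(\{b_k\},\varepsilon\Lambda)$ is $\hbar$-stabilizable for some $\varepsilon>0$.
\item[(ii)] Condition \textup{(T)} holds.
\item[(iii)] There is $\varepsilon_0>0$ such that $(\{b_k\},\varepsilon\Lambda)$ is exactly controllable and $\hbar$-stabilizable for every $\varepsilon\in(0,\varepsilon_0)$.
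\end{enumerate}
In (iii), one may take $F_k=-\beta b_k$ for any $\beta>0$ with $\beta b_k^2\le1$ for all $k$.
\end{theorem}

Thus a stabilizing schedule exists if and only if (T) holds for some $\Lambda$. For one controller, the schedule drops out of the condition.

\begin{theorem}\label{thm2}
Let $\hbar=1$, let $b\in C(\overline\D)$ be real, and put $\omega=\{z\in\overline\D:b(z)\ne0\}$. The following are equivalent.
\begin{enumerate}
\item[(i)] The set $\omega$ meets every twisted ray.
\item[(ii)] For all sufficiently small $\tau>0$, the system with instants $t_j=j\tau$ is exactly controllable and $1$-stabilizable.
\item[(iii)] There are $c>0$ and finitely many real numbers $t_1,\dots,t_N$ such that
\[
\sum_{j=1}^N\|be^{-it_jH}f\|^2\ge c\|f\|^2\quad\text{for all }f\in L^2(\D).
\]
\end{enumerate}
Moreover, if $b$ vanishes near the origin, then for every sufficiently large $\tau$ the system with instants $j\tau$ is not $1$-stabilizable.
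\end{theorem}

We add three comments.
\begin{itemize}
\item Statement (iii) is dual to exact controllability by impulses at $t_1,\dots,t_N$. So, if (i) fails, giving up periodicity does not help.
\item The last assertion shows that the smallness of $\tau$ in (ii) cannot be dropped, even for generic $\tau$.
\item The circles have a simple explanation. At fixed angular momentum, the time between two reflections is a stationary function of the energy exactly when $\alpha=\pi/4$. A thin ring built from such trajectories oscillates between the radii $1/\sqrt2$ and $1$ almost without spreading. It can be tuned to have nearly the same radius at all of the instants $t_1,\dots,t_N$.
\end{itemize}

\begin{theorem}\label{thm3}
\begin{enumerate}
\item[(a)] Let $b$ be the indicator function of $\{\rho<|z|<1\}$. If $0<\rho<1/\sqrt2$, then (ii) and (iii) of Theorem \ref{thm2} hold. If $1/\sqrt2<\rho<1$, then (iii) fails, and no period is stabilizing.
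\item[(b)] If $b$ is continuous and has no zero on the radius $[0,1]$, then (i)--(iii) of Theorem \ref{thm2} hold.
\item[(c)] They also hold for $b(z)=(|\operatorname{Im}z|-\delta)_+$ when $\delta>0$ is small.
\item[(d)] Let $\hbar=2$, $b_1(z)=1-|z|$ and $b_2(z)=(|z|-3/4)_+$. Then $b_1^2+b_2^2>0$ on $\overline\D$, but no schedule makes the system $2$-stabilizable.
\end{enumerate}
\end{theorem}

\subsection{Novelties of this paper}

\begin{itemize}
\item Theorems \ref{thm1} and \ref{thm2} give a necessary and sufficient geometric condition for the existence of a stabilizing schedule. We have not seen the curves \eqref{ray} in earlier work.
\item Every annulus in Theorem \ref{thm3}(a) satisfies the geometric control condition, while the region in (c) misses a periodic billiard trajectory. Hence that condition is neither sufficient nor necessary, and the theorems of \cite{Leb,ALM} are false for impulse controls. Size is not the issue: an arbitrarily thin strip along a radius works, but a boundary annulus with less than half the area of the disk does not.
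\item By Theorem \ref{thm3}(d), the principle of \cite{QWY} can fail even when the controllers jointly act on the whole domain.
\end{itemize}

\subsection{Related works}

\begin{itemize}
\item Yan and Yu \cite{YY} extended the Riccati theory of \cite{QWY} to Hilbert spaces. They characterized stabilizability for a given schedule by a weak observability inequality, and applied this to coupled heat equations. Our Lemma \ref{obs} is an elementary version of their criterion for unitary groups. The work here is to decide when the inequality holds. For impulse stabilization of the heat equation, see also \cite{PWX}.
\item Wang, Wang and Zhang \cite{WWZ} observed the Schr\"odinger equation in $\R^n$ at two instants from complements of balls. Ervedoza, Zheng and Zuazua \cite{EZZ} transferred observability to time-discrete conservative systems after filtering out high frequencies. The obstruction found here lies in those frequencies.
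\item The role of the Hessian of an integrable Hamiltonian in long-time concentration is studied in \cite{AFM}. Second-order expansions of the eigenvalues of the disk are used in \cite{RH} to study revivals of wave packets.
\item We borrow several techniques: limit operators \cite{RRS}, a selection argument of Shnol type, the gap argument of Kahane and Jaffard \cite{Kah,Jaf}, compactness--uniqueness \cite{BLR}, and the passage from resolvent estimates to observability \cite{BZ}. The versions that we need are proved below.
\end{itemize}

\subsection{Plan of this paper}

Section 2 computes the high-frequency limits of the system and shows that (T) is necessary. Section 3 shows that it is sufficient and completes the proofs. Section 4 lists some open questions.

\section{Proof of main results (Part I)}

\subsection{Reduction to observability}

\begin{lemma}\label{obs}
Let the $b_k$ be real, bounded and measurable. Then $\hbar$-stabilizability and exact controllability of $(\{b_k\},\Lambda)$ are each equivalent to the existence of $N$ and $c>0$ with
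\begin{equation}\label{O}
\sum_{j=1}^N\|b_{\vartheta(j)}e^{-it_jH}f\|^2\ge c\|f\|^2\quad\text{for all }f\in L^2(\D).
\end{equation}
If \eqref{O} holds, then $F_k=-\beta b_k$ is stabilizing whenever $\beta>0$ and $\beta b_k^2\le1$ for all $k$.
\end{lemma}

\begin{proof}
The solution with $x(0)=f$ satisfies
\begin{equation}\label{duh}
e^{it_NH}x(t_N^+)=f+\sum_{j=1}^Ne^{it_jH}b_{\vartheta(j)}u_j .
\end{equation}
Exact controllability says that the sum defines a surjective operator, and \eqref{O} says that its adjoint is bounded below. These are equivalent.

A stabilizing feedback gives $N$ and $C$ with $\|x(t_N^+)\|\le\|f\|/2$ and $\sum_{j\le N}\|u_j\|^2\le C\|f\|^2$. Pairing \eqref{duh} with $f$ yields \eqref{O}.

Conversely, assume \eqref{O}, with $N$ a multiple of $\hbar$, and take $F_k=-\beta b_k$. Put $r_j=\|b_{\vartheta(j)}x(t_j)\|$. Then $\|x(t_j)\|^2-\|x(t_j^+)\|^2\ge\beta r_j^2$ and $\|x(t_j)-e^{-it_jH}f\|\le C\sum_{l<j}r_l$. Hence
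\[
c\|f\|^2\le C'\sum_{j\le N}r_j^2\le C'\beta^{-1}\big(\|f\|^2-\|x(t_N^+)\|^2\big).
\]
By periodicity, this gives exponential decay.
\end{proof}

\subsection{High-frequency limits}

Let $J_\nu,Y_\nu,K_\nu$ be the usual Bessel functions and put
\[
\Sigma=\{(m,\lambda)\in\Z\times(0,\infty):J_m(\lambda)=0\},\qquad
e_p=\frac{J_m(\lambda r)e^{im\theta}}{\sqrt\pi\,J_m'(\lambda)}\quad\text{for }p=(m,\lambda)\in\Sigma .
\]
The $e_p$ form an orthonormal basis, $He_p=\lambda^2e_p$, and $\partial_re_p=\lambda e^{im\theta}/\sqrt\pi$ on $\partial\D$. We recall that $\lambda>\max\{|m|,2\}$. By Sturm comparison, consecutive positive zeros of $J_m$ are more than $2$ apart.

\begin{lemma}\label{matrix}
For $p=(m,\lambda)$ and $p'=(m',\lambda')$ in $\Sigma$, we have $\langle ze_p,e_{p'}\rangle=0$ unless $m'=m+1$. In that case,
\begin{equation}\label{entry}
\langle ze_p,e_{p'}\rangle=\frac{4\lambda\lambda'}{(\lambda^2-\lambda'^2)^2}\le\min\{1,|\lambda-\lambda'|^{-2}\}.
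\end{equation}
\end{lemma}

\begin{proof}
The first claim follows by integrating in $\theta$. Let $m'=m+1$ and $f=2\partial_{\bar z}e_p$. Then $\Delta(ze_p)=-\lambda^2ze_p+2f$ and $\Delta f=-\lambda^2f$, while $f=z\partial_re_p$ on $\partial\D$. Green's formula gives
\[
(\lambda^2-\lambda'^2)\langle ze_p,e_{p'}\rangle=2\langle f,e_{p'}\rangle,\qquad
(\lambda^2-\lambda'^2)\langle f,e_{p'}\rangle=\int_{\partial\D}z\,\partial_re_p\,\overline{\partial_re_{p'}}=2\lambda\lambda' .
\]
The bound follows from $|z|\le1$ and $4\lambda\lambda'\le(\lambda+\lambda')^2$.
\end{proof}

For $\alpha\in(0,\pi/2]$, put $L_\alpha=\Z^2$ and define, for $q=(q_1,q_2)$,
\begin{equation}\label{Q}
\ell_\alpha(q)=\frac{\alpha q_1+\pi q_2}{\sin\alpha},\qquad
Q_\alpha(q)=\ell_\alpha(q)^2-\frac{(q_1-\ell_\alpha(q)\cos\alpha)^2}{\sin^2\alpha}.
\end{equation}
As $\alpha\to0$, $Q_\alpha(q)$ tends to $q_1^2$ if $q_2=0$, and to $-\infty$ otherwise. For $\alpha=0$, put $L_0=\Z\times\{0\}$, $\ell_0(q)=q_1$ and $Q_0(q)=q_1^2$.

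For $\alpha\in[0,\pi/2]$, we call $p_n=(m_n,\lambda_n)\in\Sigma$ an \emph{$\alpha$-sequence} if $\lambda_n\to\infty$ and $m_n/\lambda_n\to\cos\alpha$.

\begin{lemma}\label{eig}
For each $\alpha$-sequence there are vectors $v_n\in\R^2$ and injective maps
\[
\iota_n(q)=(m_n+q_1,\lambda_n(q))
\]
from subsets of $L_\alpha$ into $\Sigma$ with the following properties.
\begin{enumerate}
\item[(a)] For each $q\in L_\alpha$, $\iota_n(q)$ is defined for large $n$, and
\[
\lambda_n(q)-\lambda_n\to\ell_\alpha(q),\qquad \lambda_n(q)^2-\lambda_n^2-v_n\cdot q\to Q_\alpha(q).
\]
\item[(b)] For each $R\ge1$ and all large $n$, every $p\in\Sigma$ with $|p-p_n|_\infty\le R$ equals $\iota_n(q)$ for some $q\in L_\alpha$ with $|q|_\infty\le R$.
\end{enumerate}
Moreover, $\alpha$-sequences exist for every $\alpha\in(0,\pi/2]$.
\end{lemma}

\begin{proof}
\emph{Step 1. A smooth index for the zeros.}
For $\nu\in\R$ and $\lambda>0$, we use the Wronskian $J_\nu Y_\nu'-Y_\nu J_\nu'=2/(\pi\lambda)$ and the formulas of Nicholson and Watson \cite[\S13.73]{Wat}:
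\begin{align*}
J_\nu(\lambda)^2+Y_\nu(\lambda)^2&=\frac8{\pi^2}\int_0^\infty K_0(2\lambda\sinh t)\cosh(2\nu t)\,dt,\\
J_\nu(\lambda)\partial_\nu Y_\nu(\lambda)-Y_\nu(\lambda)\partial_\nu J_\nu(\lambda)&=-\frac4\pi\int_0^\infty K_0(2\lambda\sinh t)e^{-2\nu t}\,dt .
\end{align*}
Let $\pi(\mu(\nu,\lambda)+\frac12)$ be a smooth argument of $J_\nu(\lambda)+iY_\nu(\lambda)$ on $\R\times(0,\infty)$. Then $\Sigma$ is the set where both $\nu$ and $\mu$ are integers. The three formulas give
\begin{equation}\label{grad}
\partial_\lambda\mu=\frac1{G_++G_-},\qquad \partial_\nu\mu=-\frac{G_+}{G_++G_-},\qquad G_\pm=g\Big(\frac1\lambda,\pm\frac\nu\lambda\Big),
\end{equation}
where
\[
g(h,c)=\int_0^\infty K_0(w)e^{-cu}\,du,\qquad w=\frac2h\sinh\frac{hu}2\ge u .
\]

\emph{Step 2. Asymptotics of $g$.}
The function $K_0$ is positive and decreasing, and $K_0(u)\sim\sqrt{\pi/(2u)}\,e^{-u}$ at infinity. By dominated convergence, $g\to g_0$ and $\partial_cg\to g_0'$ as $h\to0$, locally uniformly in $c>-1$. Here
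\[
g_0(c)=\int_0^\infty K_0(u)e^{-cu}\,du=\int_0^\infty\frac{dt}{c+\cosh t},\qquad g_0(\cos\alpha)=\frac\alpha{\sin\alpha},\qquad g_0(1)=1 .
\]
Since $\cosh(hu/2)\le1+hw/2$, we have $0\le h\partial_hw=u\cosh(hu/2)-w\le hw^2/2$. Also $w^2|K_0'(w)|\le C_\delta e^{-(1-\delta)u}$ for each $\delta\in(0,1)$. Therefore $h\partial_hg\to0$, locally uniformly in $c>-1$. Finally, Fatou's lemma gives $g(h,c)\to\infty$ as $(h,c)\to(0,-1)$.

By \eqref{grad}, it follows that
\begin{equation}\label{gradlim}
\nabla\mu(\nu,\lambda)\to\pi^{-1}(-\alpha,\sin\alpha)\quad\text{as }\lambda\to\infty,\ \nu/\lambda\to\cos\alpha,
\end{equation}
for every $\alpha\in[0,\pi/2]$. If $\alpha>0$, then $\mu(\lfloor n\cos\alpha\rfloor,\cdot)$ therefore takes an integer value within a bounded distance of $n$. So $\alpha$-sequences exist.

\emph{Step 3. The maps $\iota_n$.}
Let $\iota_n(q)$ be the point with $\nu=m_n+q_1$ and $\mu=\mu(p_n)+q_2$, if there is one. It is unique because $\partial_\lambda\mu>0$. Property (b) follows from \eqref{gradlim}, since $\alpha+\sin\alpha<\pi$. When $\alpha=0$, \eqref{gradlim} forces the integer $q_2$ to vanish, as required.

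For (a), put $\Phi(h,c)=(q_1+q_2)g(h,c)+q_2g(h,-c)$. The second term is absent when $\alpha=0$. For $0\le t\le1$, put $\nu(t)=m_n+tq_1$ and solve
\[
\dot\lambda=\Phi(1/\lambda,\nu/\lambda),\qquad\lambda(0)=\lambda_n .
\]
By Step 2, the solution exists on $[0,1]$ for large $n$, and $\dot\lambda\to\ell_\alpha(q)$ uniformly. By \eqref{grad}, $\frac d{dt}\mu(\nu,\lambda)=q_2$, so $\lambda(1)=\lambda_n(q)$. This proves the first limit.

The derivative of $\lambda(t)^2$ at $t=0$ is linear in $q$, and we write it as $v_n\cdot q$. Moreover,
\[
\tfrac12\tfrac{d^2}{dt^2}\lambda^2=\dot\lambda^2-\dot\lambda\,h\partial_h\Phi+(q_1-c\dot\lambda)\,\partial_c\Phi,\qquad h=1/\lambda,\quad c=\nu/\lambda .
\]
If $\alpha>0$, then $\partial_c\Phi$ tends to $-\partial_\alpha\ell_\alpha(q)/\sin\alpha=-(q_1-\ell_\alpha(q)\cos\alpha)/\sin^2\alpha$. If $\alpha=0$, then $\partial_c\Phi$ is bounded and $q_1-c\dot\lambda\to0$. In both cases the right side tends to $Q_\alpha(q)$, uniformly in $t$. Taylor's formula gives the second limit.
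\end{proof}

We now connect these limits with the twisted rays. Give $\T^2=\R^2/2\pi\Z^2$ its normalized measure. For $\alpha>0$, define linear coordinates $(\psi,s)$ of $\varphi\in\R^2$ by requiring $q\cdot\varphi=q_1\psi+\ell_\alpha(q)s$ for all $q$. Put
\[
Z_\alpha(\varphi)=e^{i\psi}\gamma_\alpha(s).
\]
The function $e^{-i\alpha s/\sin\alpha}\gamma_\alpha(s)$ has period $2\sin\alpha$, and Poisson's formula gives
\[
\gamma_\alpha''=-2\sin\alpha\sum_{n\in\Z}e^{2in\alpha}\delta_{2n\sin\alpha}=-\sum_{r\in\Z}e^{i\ell_\alpha(1,r)s}.
\]
Comparing Fourier coefficients, we find
\begin{equation}\label{Z}
Z_\alpha(\varphi)=\sum_{r\in\Z}\ell_\alpha(1,r)^{-2}e^{i(\varphi_1+r\varphi_2)} .
\end{equation}
So $Z_\alpha$ is a map from $\T^2$ to $\overline\D$. For $0\le\varphi_2\le2\pi$, it equals
\[
e^{i(\varphi_1-\alpha\varphi_2/\pi)}\Big(1+\frac{\varphi_2}{2\pi}(e^{2i\alpha}-1)\Big).
\]
With $Z_0(\varphi)=e^{i\varphi_1}$, it is therefore continuous in $(\alpha,\varphi)\in[0,\pi/2]\times\T^2$.

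For $\alpha>0$, let $d_\pm\in\R^2$ be the vector with coordinates $(\psi,s)=(1,-\kappa_\pm)$. These two vectors are independent, and \eqref{Q} factors as
\begin{equation}\label{factor}
Q_\alpha(q)=-\frac{(d_+\cdot q)(d_-\cdot q)}{\sin^2\alpha}.
\end{equation}
We call the sets $\varphi+\R d_\pm\subset\T^2$ \emph{null lines}. By \eqref{ray},
\begin{equation}\label{image}
Z_\alpha(\varphi+\R d_\pm)=\Gamma_\alpha^\pm(\kappa_\pm\psi+s).
\end{equation}

The \emph{spectrum} of a distribution on $\T^2$ is the support of its Fourier coefficients. Let $X_\alpha\subset L^2(\T^2)$ consist of the functions with spectrum in $L_\alpha$. For $t\in\R$ and $y\in\T^2$, define a unitary operator on $X_\alpha$ by
\[
W_\alpha(t,y)e^{iq\cdot\varphi}=e^{-i(y\cdot q+tQ_\alpha(q))}e^{iq\cdot\varphi}.
\]
Given an $\alpha$-sequence, let $E_n:X_\alpha\to L^2(\D)$ send $e^{iq\cdot\varphi}$ to $e_{\iota_n(q)}$ when this is defined, and to $0$ otherwise. Then $\|E_n\|\le1$ and $\|E_n\xi\|\to\|\xi\|$ for every $\xi\in X_\alpha$.

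\begin{lemma}\label{limit}
Suppose that $tv_n\to y$ in $\T^2$. Then, for all $a\in C(\overline\D)$ and $\xi\in X_\alpha$,
\[
\big\|a\,e^{-it(H-\lambda_n^2)}E_n\xi-E_n\big((a\circ Z_\alpha)W_\alpha(t,y)\xi\big)\big\|\to0 .
\]
\end{lemma}

\begin{proof}
For $a=1$, this follows from Lemma \ref{eig}(a) and density. It remains to show that $aE_n\xi-E_n((a\circ Z_\alpha)\xi)\to0$ for all $\xi$. The functions $a$ with this property form a closed unital algebra. By the Stone--Weierstrass theorem, it suffices to treat $a=z$ and $a=\bar z$, with $\xi=e^{iq\cdot\varphi}$.

Expand $ze_{\iota_n(q)}$ in the basis $\{e_{p'}\}$. By \eqref{entry} and the separation of the zeros, the terms with $|p'-p_n|_\infty>R$ have small total norm for large $R$, uniformly for large $n$. By Lemma \ref{eig}(b), the remaining terms have $p'=\iota_n(q+(1,r))$, where $(1,r)\in L_\alpha$ stays in a fixed finite set. By \eqref{entry} and Lemma \ref{eig}(a), the coefficient of each such term tends to $\ell_\alpha(1,r)^{-2}$. These limits are the Fourier coefficients of $Z_\alpha$, by \eqref{Z} or by the definition of $Z_0$. The argument for $\bar z$ is the same, with $q-(1,r)$.
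\end{proof}

\subsection{Necessity of the geometric condition}

\begin{proposition}\label{nec}
Let $a_1,\dots,a_N\in C(\overline\D)$ be real, let $t_1,\dots,t_N\in\R$, and suppose that $\sum_j\|a_je^{-it_jH}f\|^2\ge c\|f\|^2$ for all $f$. Let $\alpha\in(0,\pi/2]$ and $\sigma,w\in\R$.
\begin{enumerate}
\item[(a)] If $q\in\Z^2\setminus\{0\}$ and $t_jQ_\alpha(q)\in2\pi\Z$ for all $j$, then
\[
\sum_j\max\{a_j(Z_\alpha(\varphi))^2:\ q\cdot\varphi\equiv\sigma+wt_j\bmod 2\pi\}\ge c .
\]
\item[(b)] For each sign, $\sum_j\sup\{a_j(z)^2:z\in\Gamma_\alpha^\pm(\sigma+wt_j)\}\ge c$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\alpha'\in(0,\pi/2]$, take an $\alpha'$-sequence along which $t_jv_n\to y_j$ in $\T^2$ for every $j$. Lemma \ref{limit} gives
\begin{equation}\label{modelobs}
\sum_j\|(a_j\circ Z_{\alpha'})W_{\alpha'}(t_j,y_j)\xi\|^2\ge c\|\xi\|^2\quad\text{for all }\xi\in L^2(\T^2).
\end{equation}

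(a) The function $\alpha'\mapsto Q_{\alpha'}(q)$ is analytic. It is not constant: if $q_2\ne0$ it is unbounded, and if $q_2=0$ it goes from $q_1^2$ at $0$ to $(\pi^2/4-1)q_1^2$ at $\pi/2$. So $\eta=Q_{\alpha'}(q)-Q_\alpha(q)$ is nonzero for $\alpha'\ne\alpha$ close to $\alpha$.

Fix such an $\alpha'$. Take $u=v_n\cdot q$, with $n$ so large that each $y_j\cdot q$ is within $|\eta|$ of $t_ju$ modulo $2\pi$. Then choose $M\in\Z$ with $|u+2\eta M-w|\le|\eta|$.

Let $F$ be a fixed trigonometric polynomial of one variable with norm $1$. Apply \eqref{modelobs} to $\xi(\varphi)=e^{iMq\cdot\varphi}F(q\cdot\varphi)$. Since $t_jQ_\alpha(q)\in2\pi\Z$, the operator $W_{\alpha'}(t_j,y_j)$ multiplies the coefficient at $(M+r)q$ by
\[
\exp\big(-ir(y_j\cdot q+2\eta Mt_j)-it_j\eta r^2\big)=e^{-irwt_j}+O(|\eta|),
\]
up to a unimodular factor independent of $r$. Letting $\alpha'\to\alpha$, we obtain
\[
\sum_j\int_{\T^2}a_j(Z_\alpha(\varphi))^2\,|F(q\cdot\varphi-wt_j)|^2\,d\varphi\ge c .
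\]
Now let $|F|^2$ run through the Fej\'er kernels centered at $\sigma$.

(b) If no nonzero $q\in\Z^2$ is orthogonal to $d_\pm$, then the null lines of this direction are dense in $\T^2$. The claim then follows from \eqref{image} and \eqref{modelobs}, with $\alpha'=\alpha$ and $\xi=1$.

Otherwise, take a primitive $q\in\Z^2$ with $d_\pm\cdot q=0$. Then $Q_\alpha(q)=0$ and $q\cdot\varphi=\ell_\alpha(q)(\kappa_\pm\psi+s)$. For each $\sigma'$, the set $\{q\cdot\varphi\equiv\ell_\alpha(q)\sigma'\bmod2\pi\}$ is a single null line, with image $\Gamma^\pm_\alpha(\sigma')$. Apply (a) with $\ell_\alpha(q)\sigma$ and $\ell_\alpha(q)w$.
\end{proof}

\section{Proof of main results (Part II)}

\subsection{Preliminary lemmas}

We say that a real function is \emph{affine on} $S\subset\Z^2$ if it agrees on $S$ with a real affine function. The first lemma shows that a small period turns a congruence into an equation.

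\begin{lemma}\label{alias}
For each $R\ge1$ there is $\delta_R>0$ with the following property. Let $S\subset\Z^2\cap[-R,R]^2$, $P:S\to[-\delta_R,\delta_R]$ and $y\in\T^2$. If $e^{i(P(q)+y\cdot q)}$ is constant on $S$, then $P$ is affine on $S$.
\end{lemma}

\begin{proof}
For each of the finitely many sets $S$, fix an integer basis of the space of real families $(n_q)_{q\in S}$ with $\sum n_q=0$ and $\sum n_qq=0$. For each basis vector, the hypothesis gives $\sum n_qP(q)\in2\pi\Z$. If $\delta_R$ is small, all these sums vanish. This means that $P$ is affine on $S$.
\end{proof}

\begin{lemma}\label{uc}
Let $\alpha\in(0,\pi/2]$ and let $\eta\ne0$ be a distribution on $\T^2$. If $Q_\alpha$ is affine on the spectrum $S$ of $\eta$, then $\operatorname{supp}\eta$ contains a null line.
\end{lemma}

\begin{proof}
By \eqref{factor}, there are real numbers $c_+,c_-,M$ with
\[
(d_+\cdot q-c_+)(d_-\cdot q-c_-)=M\quad\text{for all }q\in S.
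\]

Suppose that $M=0$, and put $D_\pm=-id_\pm\cdot\nabla-c_\pm$. Then $D_+D_-\eta=0$. The support of a distribution annihilated by $D_\pm$ is invariant under translations along $d_\pm$. Apply this to $\eta$ if $D_-\eta=0$. Otherwise apply it to $D_-\eta$, whose support lies in that of $\eta$.

Suppose that $M\ne0$. We show that $\operatorname{supp}\eta=\T^2$. If not, convolution with a narrow mollifier gives a smooth $\eta_1\ne0$, with spectrum in $S$, that vanishes on an open ball. Take a smooth $a\ge0$, $a\ne0$, supported in that ball.

For each $h\in\Z^2\setminus\{0\}$, the points $q$ with $q,q+h\in S$ lie on the intersection of a line with a nondegenerate hyperbola, so there are at most two. Compress multiplication by $a$ to the space of $L^2$ functions with spectrum in $S$. The result is $\hat a(0)I$ plus a norm-convergent series of finite-rank operators. Since $\hat a(0)>0$, its kernel is finite-dimensional. This kernel contains all derivatives of $\eta_1$. Hence $\eta_1$ is annihilated by a nonzero polynomial in $\partial_{\varphi_1}$ and by one in $\partial_{\varphi_2}$, so it is a trigonometric polynomial. As it vanishes on a ball, it is zero, a contradiction.
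\end{proof}

In the rest of this subsection and in the next, we assume (T). Let $\mathcal Y$ be the closure of $\{(t_jv)_{j\ge1}:v\in\R^2\}$ in the countable product of copies of $\T^2$. It is a compact metrizable group, and its elements satisfy $y_{j+\hbar}=y_j+y_\hbar$.

\begin{lemma}\label{conic}
For each $\alpha_0\in(0,\pi/2)$ there is $c>0$ such that
\[
\sup_{j\ge1}\big\|b_{\vartheta(j)}(Z_\alpha(\cdot+y_j))\,\xi\big\|\ge c\|\xi\|
\]
whenever $\alpha\in[\alpha_0,\pi/2]$, $y\in\mathcal Y$, and $\xi$ is a trigonometric polynomial on whose spectrum $Q_\alpha$ is affine.
\end{lemma}

\begin{proof}
Otherwise there are $\alpha_n\to\alpha\ge\alpha_0$, $y^n\to y\in\mathcal Y$ and such polynomials $\xi_n$ of norm $1$ for which the left side tends to $0$.

\emph{Step 1. A cutoff.}
Consider the open set
\[
O=\bigcup_{j\ge1}\{\varphi:\ b_{\vartheta(j)}(Z_\alpha(\varphi+y_j))\ne0\}.
\]
The functions
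\begin{equation}\label{B}
B_k^\pm(\varphi)=\sup_{r\in\R}b_k(Z_\alpha(\varphi+rd_\pm))^2
\end{equation}
are continuous on $\T^2$. By (T) and \eqref{image}, there is $N$ such that $\sum_{j\le N}B^\pm_{\vartheta(j)}(\varphi+t_jv)$ has a positive lower bound independent of $\varphi$ and $v$. By continuity, the bound persists with $y_j$ in place of $t_jv$. Hence $O$ meets every null line.

By compactness of $\T^2$, every null line meets one of finitely many open balls whose closures lie in $O$. Take $a\in C_c^\infty(O)$ positive on these balls. For some $C$ and $N'$, we have $|a|\le C\sum_{j\le N'}|b_{\vartheta(j)}(Z_\alpha(\cdot+y_j))|$. Each summand is the uniform limit of the corresponding function for $(\alpha_n,y^n)$. Therefore
\[
\delta_n:=\|a\xi_n\|+1/n\to0 .
\]

\emph{Step 2. A nonzero limit.}
Put $\varrho(q)=(1+|q|)^{-3}$ and $C_0=2\sum_{q\in\Z^2}\varrho(q)$. The numbers
\[
I_n(q')=\sum_q\varrho(q)\Big(|\hat\xi_n(q'+q)|^2+\delta_n^{-2}|\widehat{a\xi_n}(q'+q)|^2\Big)
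\]
satisfy $\sum_{q'}I_n(q')\le C_0=C_0\sum_{q'}|\hat\xi_n(q')|^2$. So there is $q^n$ with $\hat\xi_n(q^n)\ne0$ and $I_n(q^n)\le C_0|\hat\xi_n(q^n)|^2$. For $\eta_n=e^{-iq^n\cdot\varphi}\xi_n/\hat\xi_n(q^n)$, we get
\[
\hat\eta_n(0)=1,\qquad|\hat\eta_n(q)|^2\le C_0(1+|q|)^3,\qquad|\widehat{a\eta_n}(q)|^2\le C_0\delta_n^2(1+|q|)^3 .
\]
A subsequence converges in the sense of distributions to some $\eta\ne0$ with $a\eta=0$.

Translating the argument changes a quadratic form by an affine function, so $Q_{\alpha_n}$ is affine on the spectrum of $\eta_n$. Any finite subset of the spectrum $S$ of $\eta$ lies in the spectrum of $\eta_n$ for large $n$. Being affine on a fixed finite set is a closed condition. So $Q_\alpha$ is affine on every finite subset of $S$, and hence on $S$. By Lemma \ref{uc}, $\operatorname{supp}\eta$ contains a null line. This line meets $\{a\ne0\}$, which contradicts $a\eta=0$.
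\end{proof}

The next lemma also covers the trajectories that glide along the boundary. It is essential that $c_0$ does not depend on $R$.

\begin{lemma}\label{model}
There is $c_0>0$ such that, for every $R\ge1$, there is $\varepsilon_R>0$ with the following property. Let $0<\varepsilon<\varepsilon_R$, $\alpha\in[0,\pi/2]$, $y\in\mathcal Y$ and $W_j=W_\alpha(\varepsilon t_j,y_j)$. If $\xi\in X_\alpha$ is an eigenvector of $W_\hbar$ with spectrum in $[-R,R]^2$, then
\[
\sum_{k=1}^\hbar\|(b_k\circ Z_\alpha)W_k\xi\|^2\ge c_0\|\xi\|^2 .
\]
\end{lemma}

\begin{proof}
The hypothesis says that $e^{i(\varepsilon t_\hbar Q_\alpha(q)+y_\hbar\cdot q)}$ is constant on the spectrum $S$ of $\xi$.

\emph{Step 1. Small angles.}
Since $\Gamma^-_{\pi/4}(0)=\partial\D$, condition (T) with $\sigma=w=0$ gives an index $k$ for which $B(\theta)=b_k(e^{i\theta})^2$ is not identically zero. Then $|\hat B(r)|<\hat B(0)$ for $r\ne0$, and $\hat B(r)\to0$. So
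\[
c_1:=\hat B(0)-\max_{r\ne0}|\hat B(r)|>0 .
\]
If a function $F$ on the circle has at most two frequencies, then $\int B|F|^2\ge c_1\int|F|^2$.

Choose $\alpha_0\in(0,\pi/2)$ so that, for $\alpha\le\alpha_0$,
\[
\tfrac12\le Q_\alpha(1,0)\le2,\qquad\|b_k\circ Z_\alpha-b_k\circ Z_0\|_\infty\le\tfrac12\sqrt{c_1}.
\]
Let $\alpha\le\alpha_0$. On a row $\{q_2=\text{const}\}$, $Q_\alpha(q)$ equals $Q_\alpha(1,0)q_1^2$ plus an affine function. If $2\varepsilon t_\hbar R^2\le\delta_R$, Lemma \ref{alias} shows that $q_1^2$ is affine on each row of $S$. So each row has at most two points. Parseval's identity in $\varphi_2$ gives $\|(b_k\circ Z_0)W_k\xi\|^2\ge c_1\|\xi\|^2$. Hence $\|(b_k\circ Z_\alpha)W_k\xi\|^2\ge c_1\|\xi\|^2/4$.

\emph{Step 2. The remaining angles.}
For $\alpha\in[\alpha_0,\pi/2]$, the forms $Q_\alpha$ are uniformly bounded on $[-R,R]^2$. If $\varepsilon_R$ is small, Lemma \ref{alias} gives $Q_\alpha(q)=v\cdot q+\text{const}$ on $S$, for some $v\in\R^2$. Then $W_j\xi$ is a unimodular multiple of $\xi(\cdot-y_j')$, where $y_j'=y_j+\varepsilon t_jv$, and $y'\in\mathcal Y$.

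Since $W_{j+\hbar}=W_jW_\hbar$ and $\xi$ is an eigenvector of $W_\hbar$, the norm $\|(b_{\vartheta(j)}\circ Z_\alpha)W_j\xi\|$ is $\hbar$-periodic in $j$. Lemma \ref{conic} now gives the estimate, with a constant independent of $R$.
\end{proof}

\subsection{Key proposition}

\begin{proposition}\label{key}
Assume \textup{(T)}. There is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$, the operators $U_j=e^{-i\varepsilon t_jH}$ satisfy
\begin{equation}\label{hautus}
\|f\|^2\le C\Big(\|(U_\hbar-\zeta)f\|^2+\sum_{k=1}^\hbar\|b_kU_kf\|^2\Big)\quad\text{for all }f\in L^2(\D),\ |\zeta|=1,
\end{equation}
with $C$ independent of $f$ and $\zeta$.
\end{proposition}

\begin{proof}
\emph{Step 1. Spectral windows.}
For $o\in\R^2$ and $R\ge1$, let $\Pi_o$ be the orthogonal projection onto the span of the $e_p$ with $|p-o|_\infty\le R/2$. Then $(V_Rf)(o)=R^{-1}\Pi_of$ defines an isometry from $L^2(\D)$ into $L^2(\R^2;L^2(\D))$. We claim that
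\begin{equation}\label{comm}
\|aV_R-V_Ra\|\to0\quad\text{as }R\to\infty,\quad\text{for every }a\in C(\overline\D).
\end{equation}
The functions with this property form a closed unital algebra, so it suffices to treat $a=z$ and $a=\bar z$.

We have $V_Re_p=\chi_p\otimes e_p$, where $\chi_p$ is $R^{-1}$ times the indicator function of the square of side $R$ centered at $p$. Also $\|\chi_p-\chi_{p'}\|^2\le2|p-p'|_1/R$. The norm in \eqref{comm} is at most the norm on $\ell^2(\Sigma)$ of the matrix with entries $|\langle ae_p,e_{p'}\rangle|\,\|\chi_p-\chi_{p'}\|$. By Lemma \ref{matrix} and the separation of the zeros, its row and column sums are $O(R^{-1/2})$. Schur's test proves \eqref{comm}.

The reflection $z\mapsto\bar z$ sends $\gamma_\alpha(s)$ to $\gamma_\alpha(-s)$, and hence $\Gamma_\alpha^\pm(\sigma)$ to $\Gamma_\alpha^\pm(-\sigma)$. So the reflected profiles also satisfy (T). Take $c_0$ and $\varepsilon_R$ in Lemma \ref{model} that serve both families. Fix $R$ with
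\begin{equation}\label{R}
2\sum_k\|b_kV_R-V_Rb_k\|^2\le c_0/4,
\end{equation}
put $\varepsilon_0=\varepsilon_R$, and fix $\varepsilon\in(0,\varepsilon_0)$.

\emph{Step 2. One high window.}
We show that there is $M>0$ such that
\begin{equation}\label{window}
\frac{c_0}2\|f\|^2\le M\|(U_\hbar-\zeta)f\|^2+\sum_k\|b_kU_kf\|^2
\end{equation}
whenever $|\zeta|=1$ and $f=\Pi_of$ for some $o=(o_1,o_2)$ with $o_2\ge M$.

Otherwise, for $M=n$, there are counterexamples $f_n,\zeta_n$ with $\|f_n\|=1$. Then $(U_\hbar-\zeta_n)f_n\to0$ and $\sum_k\|b_kU_kf_n\|^2\le c_0/2$. Choose $p_n=(m_n,\lambda_n)\in\Sigma$ in the window of $f_n$. The reflection commutes with $H$ and exchanges $e_{(m,\lambda)}$ with $e_{(-m,\lambda)}$. After passing to a subsequence, and reflecting both $f_n$ and the profiles if necessary, we may assume that $m_n\ge0$. We may then assume that $p_n$ is an $\alpha$-sequence and that $(\varepsilon t_jv_n)_{j\ge1}\to y\in\mathcal Y$.

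By Lemma \ref{eig}(b), for large $n$ we have $f_n=E_n\xi_n$, where $\xi_n\in X_\alpha$ has norm $1$ and spectrum in $[-R,R]^2$. Along a further subsequence, $\xi_n\to\xi$ and $\zeta_ne^{i\varepsilon t_\hbar\lambda_n^2}\to\zeta$. Lemma \ref{limit} gives
\[
W_\hbar\xi=\zeta\xi,\qquad\sum_k\|(b_k\circ Z_\alpha)W_k\xi\|^2\le c_0/2,\qquad\|\xi\|=1 .
\]
This contradicts Lemma \ref{model}.

\emph{Step 3. Summing the windows.}
Let $P$ be the finite-rank projection onto the span of the $e_{(m,\lambda)}$ with $\lambda\le M+R$. For $o_2<M$, we have $\Pi_of=\Pi_oPf$. For $o_2\ge M$, apply \eqref{window} to $R^{-1}\Pi_of$. Since $\Pi_o$ commutes with every $U_k$, integration in $o$ gives
\[
\frac{c_0}2\|f\|^2\le M\|(U_\hbar-\zeta)f\|^2+\sum_k\|b_kV_RU_kf\|^2+\frac{c_0}2\|Pf\|^2 .
\]
By \eqref{R}, we obtain, for all $f$ and $|\zeta|=1$,
\begin{equation}\label{weak}
\frac{c_0}4\|f\|^2\le M\|(U_\hbar-\zeta)f\|^2+2\sum_k\|b_kU_kf\|^2+\frac{c_0}2\|Pf\|^2 .
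\end{equation}

\emph{Step 4. Removing the last term.}
If \eqref{hautus} fails, there are unit vectors $f_n$ converging weakly to some $f$, and $\zeta_n\to\zeta$, such that $(U_\hbar-\zeta_n)f_n\to0$ and $b_kU_kf_n\to0$. Then
\[
U_\hbar f=\zeta f,\qquad b_kU_kf=0\quad(1\le k\le\hbar),
\]
and $Pf\ne0$ by \eqref{weak}.

Put $\tilde b_k=(|b_k|-\delta)_+$ and
\[
\mathcal N=\{f'\in L^2(\D):\ U_\hbar f'=\zeta f',\ \tilde b_kU_kf'=0\text{ for all }k\}.
\]
On $\mathcal N$ we have $\|b_kU_kf'\|\le\delta\|f'\|$. For small $\delta>0$, \eqref{weak} shows that $P$ is injective on $\mathcal N$. Hence $n_0=\dim\mathcal N$ is finite.

The function $U_kf$ is supported in $\{b_k=0\}$, which is at positive distance from $\{|b_k|\ge\delta\}$. By finite speed of propagation for the Dirichlet wave equation, there is $s_0>0$ such that $\cos(s\sqrt H)f\in\mathcal N$ for $|s|<s_0$. For $\chi\in C_c^\infty(-s_0,s_0)$, put
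\[
f_\chi=\int\chi(s)\cos(s\sqrt H)f\,ds .
\]
Then $f_\chi\in\mathcal N$ and $Hf_\chi=-f_{\chi''}$. So $H^lf_\chi\in\mathcal N$ for all $l\ge0$, and $f_\chi$ is annihilated by a nonzero polynomial in $H$ of degree at most $n_0$. It therefore has components in at most $n_0$ eigenspaces of $H$. Letting $\chi$ approach the Dirac mass, we see that the same holds for $f$.

Each $U_kf$ is thus real-analytic in $\D$. By (T), some $b_k$ is nonzero on an open subset of $\D$, and there $U_kf$ vanishes. Hence $f=0$, a contradiction.
\end{proof}

\subsection{Proofs of Theorems \ref{thm1}--\ref{thm3}}

\begin{proof}[Proof of Theorem \ref{thm1}]
Clearly (iii) implies (i). Lemma \ref{obs} and Proposition \ref{nec}(b) show that (i) implies (ii).

Assume (ii) and take $\varepsilon<\varepsilon_0$ as in Proposition \ref{key}. For $f\in L^2(\D)$, put $f_\zeta=\sum_{n=0}^{N-1}\zeta^{-n}U_\hbar^nf$. Then $(U_\hbar-\zeta)f_\zeta=\zeta^{1-N}U_\hbar^Nf-\zeta f$. Apply \eqref{hautus} to $f_\zeta$ and average over $|\zeta|=1$. Since $U_kU_\hbar^n=U_{k+n\hbar}$, Parseval's identity gives
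\[
N\|f\|^2\le2C\|f\|^2+C\sum_{j=1}^{N\hbar}\|b_{\vartheta(j)}U_jf\|^2 .
\]
For $N>2C$, this is \eqref{O} for the schedule $\varepsilon\Lambda$. Lemma \ref{obs} yields (iii) and the claim about the feedback.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
If (i) holds, then by \eqref{image} the continuous functions \eqref{B} are positive on $\T^2$. So (T) holds with $N=1$, and Theorem \ref{thm1} gives (ii). Lemma \ref{obs} shows that (ii) implies (iii). Proposition \ref{nec}(b) with $w=0$ shows that (iii) implies (i).

Suppose now that $b=0$ on $\{|z|\le\rho\}$, where $0<\rho<1$. As $\cos\alpha$ runs through $[0,\rho]$, the values $Q_\alpha(0,1)$ fill an interval of some length $l>0$. If $\tau\ge2\pi/l$, then one such $\alpha$ has $\tau Q_\alpha(0,1)\in2\pi\Z$. On the set $\{\varphi_2=\pi\}$ we have $|Z_\alpha|=\cos\alpha\le\rho$, so $b\circ Z_\alpha=0$ there. Proposition \ref{nec}(a), with $q=(0,1)$, $\sigma=\pi$ and $w=0$, excludes \eqref{O} for $t_j=j\tau$ and every $N$. By Lemma \ref{obs}, the system is not $1$-stabilizable.
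\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
(a) Every twisted ray either touches $\partial\D$ or is a circle of radius at least $1/\sqrt2$. If $\rho<1/\sqrt2$, Theorem \ref{thm2} therefore applies to $(|z|-\rho)_+$, which is at most $b$ in $\D$. So \eqref{O} holds for $b$ and every small period, and Lemma \ref{obs} concludes.

If $\rho>1/\sqrt2$, then $b\le C(|z|-1/\sqrt2)_+$. The majorant vanishes on the twisted ray $|z|=1/\sqrt2$. So (iii) fails for the majorant, and hence for $b$. By Lemma \ref{obs}, no period is stabilizing.

(b) The circles meet $[0,1]$, and the twisted rays with $\alpha=\pi/2$ pass through $0$. Let $\alpha<\pi/2$ and $\kappa_\pm\ne0$. The curve $e^{i(\sigma-s)/\kappa_\pm}\gamma_\alpha(s)$ avoids $0$, and its argument changes by $2\alpha-2\sin\alpha/\kappa_\pm$ between consecutive reflections. This number is not zero, because
\[
\kappa_-<\cos\alpha<\frac{\sin\alpha}\alpha<1<\kappa_+ .
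\]
So the curve crosses every radius, at a point other than $0$. Thus (i) of Theorem \ref{thm2} holds.

(c) No twisted ray lies in the real axis. For $\alpha<\pi/2$, this follows from the proof of (b). For $\alpha=\pi/2$, the ray contains the arc $e^{\pm i(\sigma-s)}(1-s)$, $0\le s\le1$. So (iii) of Theorem \ref{thm2} holds for $|\operatorname{Im}z|$. That inequality is stable under uniformly small changes of the profile.

(d) Fix a schedule and put $\theta=(t_2-t_1)/t_2\in(0,1)$. Every nontrivial subgroup of $\R/\Z$ meets $[1/3,2/3]$. So there is $n\in\Z$ for which the fractional part $\{n\theta\}$ lies in this interval. The twisted ray $\Gamma^-_{\pi/4}(\sqrt2\,u)$ is the circle
\[
|z|^2=\tfrac12+2\big(\{u\}-\tfrac12\big)^2 .
\]
Take $w=\sqrt2\,n/t_2$ and $\sigma=-wt_1$. For odd $j$, $\Gamma^-_{\pi/4}(\sigma+wt_j)$ is $\partial\D$, where $b_1=0$. For even $j$, it is a circle with $|z|^2\le5/9<9/16$, where $b_2=0$. So (T) fails, and by Theorem \ref{thm1} the system is not $2$-stabilizable.
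\end{proof}

\section{Conclusions and perspectives}

For the Schr\"odinger equation in the disk with continuous profiles, a stabilizing schedule exists exactly when the controllers can catch the twisted rays. These curves come from the null directions of the Hessian of the eigenvalues, viewed as a function of the two quantum numbers. Along those directions, high-frequency waves move very fast and almost without dispersion. A control that acts continuously sees only the average of this motion, while finitely many impulses can be evaded.

The following questions remain open.
\begin{itemize}
\item What is the exact set of stabilizing periods for a given profile? Proposition \ref{nec}(a) gives necessary conditions for each period, but we prove sufficiency only for small ones.
\item What happens for discontinuous profiles in borderline cases, such as $\rho=1/\sqrt2$ in Theorem \ref{thm3}(a)?
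\item Which curves play the role of twisted rays in ellipses and on surfaces of revolution, and is there any such obstruction in chaotic billiards?
\end{itemize}

\end{document}
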